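# A short convergence proof for an interior penalty method for a finite-dimensional linear complementarity problem

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the interior penalty method of Wang and Zhang for a Linear Complementarity Problem (LCP) with two system matrices $A$ and $C$. Their main theorem states that, if $C^\top A$ is positive definite and certain M-matrix assumptions hold, the solution of the LCP and the interior solution of the penalty equation are unique and differ by $\mathcal O(\mu^{1/2})$, where $\mu$ is the penalty parameter. We obtain the whole theorem, with the same constant, from one line of estimates, and the existence of both solutions from one contraction. Only the positive definiteness of $C^\top A$ is used. Their existence theorem, which omits this hypothesis, is false as stated: we give a $2\times2$ counterexample and a necessary and sufficient condition to replace it. Under their M-matrix assumption we also prove the rate $\mathcal O(\mu^{1/2})$ without positive definiteness, provided that the LCP is strictly feasible.

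**Keywords** Linear complementarity problem · interior penalty method · central path · M-matrix · rate of convergence.

## 1 Introduction

American option valuation, obstacle problems and a number of stochastic control problems lead, after discretization, to the following problem. Inequalities between vectors are understood componentwise.

**Problem 1** Given $A,C\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, find $x\in\mathbb R^n$ satisfying

$$Ax\le b,\qquad Cx\le 0,\qquad (Ax-b)^\top Cx=0. \tag{1}$$

When $C$ is invertible, as it is under A2 or A4 below, a translation reduces a constraint $Cx\le d$ to this form. Wang and Zhang [14] approximate (1) by the penalty equation

$$Ax_\mu-\mu./(Cx_\mu)=b,\qquad Cx_\mu<0, \tag{2}$$

where $\mu>0$ and $\mu./z=(\mu/z_1,\dots,\mu/z_n)^\top$. Their analysis involves the following assumptions, in which $\|\cdot\|$ is the Euclidean norm.

**A1.** $A$ is positive definite, though not necessarily symmetric.

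**A2.** Each of $A$ and $C$ is irreducible and has positive diagonal entries, non-positive off-diagonal entries and non-negative row sums, at least one row sum being positive.

**A3.** Problem 1 is solvable.

**A4.** For some $a_1>0$, we have $z^\top C^\top Az\ge a_1\|z\|^2$ for all $z\in\mathbb R^n$.

Their main result [14, Theorem 3] says that, under these assumptions, the solutions $x^*$ of (1) and $x_\mu$ of (2) are unique and

$$\|x^*-x_\mu\|\le\sqrt{n\mu/a_1}. \tag{3}$$

The proof in [14] uses one variational inequality argument for the uniqueness of $x^*$ and another for (3), and it omits the uniqueness of $x_\mu$. The existence of $x^*$ is assumed. That of $x_\mu$ is taken from [14, Theorem 1], which is stated without A4 and argued through an a priori bound, an analysis of two kinds of boundary points, and topological degree.

The solutions of (2) form what is known as the central path. Under A4 its existence follows from the general theory of monotone LCPs [6], or from that of maximal monotone operators [9]. More general weighted problems are treated by degree theory in [2] and by a modulus reformulation in [8]. For the Signorini problem, an analogue of (3) has recently been derived from energy minimization [4, Lemma 5.3], an approach which relies on symmetry.

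In this work we treat (1) and (2) as the cases $\mu=0$ and $\mu>0$ of one system. Comparing two of its solutions gives both uniqueness statements and (3) at once, in the single line (7). The same system is the fixed point equation of an explicit contraction, which gives both existence statements. No a priori bound, Jacobian, degree or continuation argument is needed, and A1–A3 are not used.

The tools are classical. Expanding the inner product of differences of slack vectors is a standard device for monotone LCPs [6]. The square-root function in (4) is the Chen–Harker–Kanzow–Smale smoothing [1,5]. The contraction is a smoothed form of van Bokhoven's modulus iteration [11], and may also be read as a Peaceman–Rachford iteration [7]. Under A4, our contribution is the short derivation that results from combining them.

We also examine what happens without A4. We show that [14, Theorem 1] is false under A1–A3, and we characterize the solvability of (2) under A2. Under A2 and strict feasibility we then prove the rate $\mathcal O(\mu^{1/2})$, for which [14] offers numerical evidence. This part uses the least element idea of Cottle and Veinott [3] and Tamir [10], together with the discrete maximum principle. Monotonicity of the central path for symmetric M-matrices is used in [13].

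Section 2 deals with solvability, Section 3 with convergence, and Section 4 with examples. The main theorem, including existence, requires only the system $(S_\mu)$ below and Theorems 1 and 3.

## 2 The interior method

Introduce the slack vectors

$$u=u(x)=-Cx,\qquad v=v(x)=b-Ax,$$

and, for $\mu\ge0$, the system

$$u_i\ge0,\qquad v_i\ge0,\qquad u_iv_i=\mu,\qquad i=1,\dots,n. \tag{$S_\mu$}$$

System $(S_0)$ is (1), because a sum of non-negative terms vanishes only if every term does. For $\mu>0$, (2) reads $u>0$ and $v=\mu./u$, which is $(S_\mu)$. In particular, every solution of (2) satisfies the inequalities in (1) and has $u^\top v=n\mu$. This is the content of [14, Theorem 2].

We first solve $(S_\mu)$ under A4.

**Theorem 1** *Let A4 hold. Then $(S_\mu)$ has a solution for every $b\in\mathbb R^n$ and every $\mu\ge0$.*

*Proof* Let $\varphi(t)=\sqrt{t^2+4\mu}$, acting componentwise on vectors. Two real numbers are non-negative exactly when their sum and product are. Since $(u_i+v_i)^2-(v_i-u_i)^2=4u_iv_i$, the system $(S_\mu)$ is therefore equivalent to $u+v=\varphi(v-u)$. With $P=A+C$ and $Q=A-C$, this reads

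$$Px=b-\varphi(b-Qx). \tag{4}$$

By A4,

$$\|Pz\|^2-\|Qz\|^2=4z^\top C^\top Az>0\qquad\text{for } z\ne0. \tag{5}$$

Hence $P$ is invertible and, by compactness of the unit sphere, $\|QP^{-1}\|<1$. As $\varphi$ is 1-Lipschitz, $s\mapsto b-\varphi(b-QP^{-1}s)$ is a contraction of $\mathbb R^n$. By Banach's theorem it has a fixed point $s$, and $x=P^{-1}s$ solves (4). ∎

Assumptions A1–A3 cannot replace A4 in this theorem, as Example 1 in Section 4 shows. To see what the M-matrix structure does give, we use the following weaker form of A2, which also admits $C=I$.

**A2′.** $A$ is as in A2, and $C$ has non-positive off-diagonal entries and non-negative row sums.

We shall use the standard fact that a matrix with the properties listed in A2 is invertible and has a non-negative inverse [12, Chapter 3]. Let $e=(1,\dots,1)^\top$ and

$$K_\mu=\{x:\ u(x)\ge0,\ v(x)\ge0,\ u_i(x)v_i(x)\ge\mu\ \text{ for all } i\}.$$

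The next theorem is a corrected form of [14, Theorem 1].

**Theorem 2** *Let A2′ hold. For given $b$ and $\mu\ge0$, the system $(S_\mu)$ is solvable if and only if $K_\mu\neq\emptyset$. Moreover, (2) is solvable for all $b$ and all $\mu>0$ if and only if some vector $w$ satisfies $Aw>0$ and $Cw>0$.*

*Proof* Every solution of $(S_\mu)$ lies in $K_\mu$. Conversely, let $y\in K_\mu$. The set $\{x\in K_\mu:x\ge y\}$ is non-empty and closed, and it is bounded because $Ax\le b$ implies $x\le A^{-1}b$. Let $x$ maximize $e^\top x$ on this set.

Suppose that $u_i(x)v_i(x)>\mu$ for some $i$. Both factors are then positive, so the $i$th conditions in $K_\mu$ survive a small increase of $x_i$. This increase does not decrease $u_j$ or $v_j$ for $j\ne i$, since $c_{ji},a_{ji}\le0$. This contradicts maximality, and so $x$ solves $(S_\mu)$.

If $Aw>0$ and $Cw>0$, then $-tw\in K_\mu$ for all large $t$. Conversely, if $x_\mu$ solves (2) with $b=0$, we may take $w=-x_\mu$. ∎

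For $C=I$ the condition holds with $w=A^{-1}e$, so the application to American options in [14] is not affected by the correction.

## 3 Convergence

We now prove the main theorem, in a form which compares any two values of the parameter.

**Theorem 3** *Let A4 hold. Then (1) has a unique solution $x^*=x_0$, equation (2) has a unique solution $x_\mu$ for each $\mu>0$, and*

$$\|x_\mu-x_\nu\|\le\sqrt{n/a_1}\;\bigl|\sqrt\mu-\sqrt\nu\bigr|\qquad\text{for all }\mu,\nu\ge0. \tag{6}$$

*In particular, (3) holds.*

*Proof* Solutions exist by Theorem 1. Let $x$ and $x'$ be any solutions of $(S_\mu)$ and $(S_\nu)$, with slacks $u,v$ and $u',v'$. The non-negative numbers $u_iv_i'$ and $u_i'v_i$ have product $\mu\nu$, so their sum is at least $2\sqrt{\mu\nu}$. Hence, by A4,

$$a_1\|x-x'\|^2\le(u-u')^\top(v-v')=\sum_{i=1}^n\bigl(\mu+\nu-u_iv_i'-u_i'v_i\bigr)\le n\bigl(\sqrt\mu-\sqrt\nu\bigr)^2. \tag{7}$$

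This is (6). Taking $\nu=\mu$ gives uniqueness for every $\mu\ge0$, and taking $\nu=0$ gives (3). ∎

In [14, Theorem 3] the two solutions are given in the hypothesis. That statement therefore follows from (7) alone, without Theorem 1.

When A4 is not assumed, the following comparison principle takes the place of (7).

**Lemma 1** *Let A2′ hold and let $0\le\mu<\lambda$. If $x$ solves $(S_\mu)$ and $z\in K_\lambda$, then $z\le x$.*

*Proof* Otherwise the largest component $h_i$ of $h=z-x$ is positive. Then $(Ah)_i\ge h_i\sum_j a_{ij}\ge0$, and likewise $(Ch)_i\ge0$. Thus $0\le u_i(z)\le u_i(x)$ and $0\le v_i(z)\le v_i(x)$. Multiplying these inequalities gives $\lambda\le\mu$, a contradiction. ∎

**Theorem 4** *Let A2′ hold, and suppose that some $y$ satisfies $Ay<b$ and $Cy<0$. Put $\nu=\min_i u_i(y)v_i(y)>0$. Then (1) has a unique solution $x^*$. For $0<\mu<\nu$, equation (2) has a unique solution $x_\mu$, and*

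$$0\le x^*-x_\mu\le\sqrt{\mu/\nu}\;(x^*-y). \tag{8}$$

*Proof* Since $y\in K_\mu\subset K_0$, both problems are solvable by Theorem 2. Let $x^*$ and $x_\mu$ be any solutions. Lemma 1 gives $x_\mu\le x^*$.

For $\sqrt{\mu/\nu}<t\le1$, the point $z=(1-t)x^*+ty$ satisfies $u(z)\ge tu(y)$ and $v(z)\ge tv(y)$. Hence $z\in K_{t^2\nu}$, and Lemma 1 gives $z\le x_\mu$. Letting $t$ decrease to $\sqrt{\mu/\nu}$ proves (8).

Fix one solution $x_\mu$ for each $\mu\in(0,\nu)$. By (8), every solution of (1) is the limit of this family as $\mu\to0^+$, so $x^*$ is unique.

Finally, let $x$ and $x'$ solve (2) for the same $\mu$, with slacks $u,v$ and $u',v'$. From $u_i(v_i-v_i')+v_i'(u_i-u_i')=0$ we obtain

$$\bigl(\operatorname{diag}(u)A+\operatorname{diag}(v')C\bigr)(x-x')=0.$$

As $u,v'>0$, A2′ shows that this matrix has all the properties listed in A2. It is therefore invertible, and $x=x'$. ∎

Strict feasibility is necessary here, since a solution of (2) for any one value of $\mu$ can serve as $y$. Under A2, then, either (2) has no solution for any $\mu>0$, or it is solvable for all small $\mu$ and the method converges at the rate $\mathcal O(\mu^{1/2})$.

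The bound takes a simpler form if A2′ holds and some $w$ satisfies $Aw\ge e$ and $Cw\ge e$. In that case $x^*-tw\in K_{t^2}$ for $t>0$. Applying Lemma 1 and letting $t$ decrease to $\sqrt\mu$, we get

$$0\le x^*-x_\mu\le\sqrt\mu\,w\qquad\text{for all }\mu>0. \tag{9}$$

## 4 Examples

**Example 1** (A1–A3 do not imply that (2) is solvable). Let

$$A=\begin{pmatrix}1&-1\\-1&2\end{pmatrix},\qquad C=\begin{pmatrix}2&-1\\-1&1\end{pmatrix},\qquad b=0.$$

Both matrices are symmetric positive definite and satisfy A2, and $x=0$ solves (1). Thus A1–A3 hold. A solution of (2) would satisfy $Ax<0$ and $Cx<0$, which is impossible because

$$(Ax)_1+(Cx)_2=(x_1-x_2)+(x_2-x_1)=0.$$

So (2) has no solution for any $\mu>0$, contrary to [14, Theorem 1].

The proof in [14] infers a non-zero degree from the non-singularity of the Jacobian. However, the degree is a sum of signs over the solutions, and it is zero when there are none. The main theorem is not contradicted, since here $e^\top C^\top Ae=0$ and A4 fails.

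**Example 2** (The constant in (3) is best possible). Let $L$ be the Laplacian matrix of a path with $n$ vertices, and take $A=C=I+L$ and $b=0$. Then A1–A4 hold with $a_1=1$. Since $Ae=e$, we have $x_\mu=-\sqrt\mu\,e$ for all $\mu\ge0$. Equality holds in (3) and (6), and also in (9) with $w=e$.

**Example 3** (A gradient constraint). Test 2 of [14] is posed on a uniform mesh of the unit square with zero boundary values. The matrix $C$ is the sum of the backward difference quotients in the two coordinate directions, and $A$ is $C$ plus the five-point approximation of $-\Delta$. Thus A2′ holds.

Let $w_i$ be the first coordinate of the $i$th interior node. Applied to the first coordinate function, both difference operators give the value 1. Passing to the matrices removes the contributions of the boundary nodes, which are non-positive, so $Aw\ge e$ and $Cw\ge e$. Since $w\le e$, (9) yields

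$$\|x^*-x_\mu\|_\infty\le\sqrt\mu$$

for every mesh size and every $\mu>0$.

## 5 Conclusions

Writing the LCP and its penalty equation as one system reduces the main theorem of [14] to the estimate (7), and the existence of both solutions to the contraction behind (4). Both steps need only the positive definiteness of $C^\top A$, and the resulting constant is best possible. Without that hypothesis, the assumptions of [14] do not guarantee that the penalty equation is solvable. Under A2 it is solvable for small $\mu$ exactly when the LCP is strictly feasible, and its solutions then converge at the rate $\mathcal O(\mu^{1/2})$.
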